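# The Time Cost of Actuator Saturation in Connectivity-Preserving Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient controls bring kinematic agents to consensus without breaking links, even when the actuators saturate. This paper compares their consensus time with that of the fastest centralized motion under the same actuation bounds. For single integrators on a fixed, connected, undirected graph, in the limit of high gain, it proves that:

1. Under symmetric componentwise saturation with bounds drawn from $\sigma_0<\dots<\sigma_m$, the worst-case ratio of the two times over all networks is exactly $2\prod_{l=1}^m\frac{2\sigma_l}{\sigma_{l-1}+\sigma_l}-1$, for every smooth link potential with positive weights. Its supremum over bounds that differ by at most a factor $\kappa$ is $2\sqrt\kappa-1$.
2. A modification that needs only a clock, odometry and the value of $\kappa$ lowers the ratio to at most $2e(1+\ln\kappa)$. No nonnegative rescaling of the gradient can guarantee less than $1+\ln\kappa$.
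3. Under a common bound on Euclidean speed in dimension at least two, the worst-case ratio for $N$ agents lies between a multiple of $\sqrt{\ln N}$ and $6\ln N$, for a class of convex potentials that includes the usual barriers.

## I. Introduction

A multi-agent system (MAS) with limited communication range must keep its links while its agents approach each other. A standard design gives each link an unbounded [2] or bounded [3] potential and moves the agents down the gradient of the sum. Yang, Constantinescu and Shi [1] observe that saturation only multiplies each component of this control by a positive factor, so that it endangers neither connectivity nor consensus. They also argue, and illustrate by simulation, that a control which is allowed to saturate makes better use of the actuators. This paper will determine how close that use is to the best possible.

For equal bounds and a quadratic potential, Cortés [4] shows that the signed gradient flow synchronizes scalar agents in the time needed to cross half their initial spread, which is optimal. Notarstefano and Bullo [5] approach the minimum rendezvous time by letting agents communicate and compute an enclosing shape. For gradient controls with unequal bounds, as in the simulations of [1], no sharp comparison with the minimum time seems to be available. If the bounds differ by a factor $\kappa$, crediting every agent with the smallest one gives only the ratio $\kappa$. This paper will find the exact ratio and then reduce it to logarithmic order.

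Bounds on Euclidean speed are common in robot gathering. A planar bisector rule is within a logarithmic factor of optimal [6]. Strategies that move the corners of the convex hull inward at full speed have ratio $O(N)$ in the plane and $O(N^{3/2})$ in space, see [7]. Those robots, unlike the agents here, do not remember their initial neighbours. For a quadratic potential, the motions studied below are gradient flows of one-homogeneous functionals, whose extinction times lie between a dual norm and a bound involving a Poincaré constant [8]. This paper will give estimates for nonlinear potentials that are uniform over graphs and dimensions.

The contributions concern single integrators on a fixed graph, with the controls taken to high gain:

- First, the paper computes the worst-case slowdown under componentwise saturation for every finite set of actuation bounds (Theorem 1). The choice of potential has no effect on it.
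- Second, it shows that confining each agent to a slowly growing box preserves all links and makes the slowdown logarithmic in $\kappa$ (Theorem 2). In the worst case this is within a factor $2e$ of every rescaling of the gradient, even one chosen centrally (Theorem 3).
- Third, it shows that under a Euclidean speed bound even identical agents suffer a slowdown that grows with $N$, though at most logarithmically for a class of convex potentials (Theorem 4).

## II. Connectivity Preservation and Minimum Time

This section fixes the model and defines the two times to be compared.

Consider $N\ge2$ agents with communication radius $r$ and dynamics
$$\dot q_i=u_i\in U_i\subset\mathbb R^n .$$
In Sections III and IV, $U_i=\prod_{k=1}^n[-s_{ik},s_{ik}]$ is a box with $s_{ik}>0$. This is the saturation model of [1] with symmetric limits. In Section V, every $U_i$ is the Euclidean ball of radius $s$ about the origin. In both cases, $\mathrm{Sat}_i$ denotes the nearest-point projection onto $U_i$. Write $q_{ij}=q_i-q_j$.

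**Assumption 1.** The initial communication graph is undirected and connected. Its set $\mathcal E$ of $M$ links is used throughout, and $\mathcal N_i$ is the set of neighbours of agent $i$. The agents do not all start at one point.

A *link potential* is a $C^2$ function $\psi$ on $[0,r^2)$ with $\psi(0)=0$ and $\psi'>0$. Its argument $\xi$ is the squared length of a link. Set $\Psi_{\max}=\lim_{\xi\to r^2}\psi(\xi)\le\infty$ and
$$\Psi=\sum_{\{i,j\}\in\mathcal E}\psi(\|q_{ij}\|^2),\qquad g_i=\nabla_i\Psi=\sum_{j\in\mathcal N_i}w_{ij}q_{ij},\qquad w_{ij}=2\psi'(\|q_{ij}\|^2).$$
The barriers used in [1] are
$$\psi(\xi)=\frac{\xi}{r^2-\xi+Q},\qquad Q\ge0. \tag{1}$$

**Assumption 2.** Initially, every link is shorter than $r$ and $\Psi<\Psi_{\max}$.

A MAS that satisfies both assumptions is *admissible*, and only such systems are considered. The control of [1] for the potential $K\psi$ is
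$$u_i=\mathrm{Sat}_i(-Kg_i),\qquad K>0. \tag{2}$$
Near consensus, (2) leaves saturation and its speed is set by $K$. Letting $K\to\infty$ isolates the time that is lost because of the actuators.

**Definition 1.** A *high-gain motion* is a locally uniform limit of closed-loop solutions from a fixed initial state, along a sequence $K\to\infty$. The *consensus time* $T$ of a motion is the first time at which all agents coincide.

**Lemma 1.** Every sequence $K\to\infty$ has a subsequence that defines a high-gain motion of (2). Along every such motion:

(a) $\Psi$ does not increase, all links are preserved, and $\dot q_i\in U_i$ almost everywhere;

(b) for boxes, $\dot q_{ik}=-s_{ik}\operatorname{sign}g_{ik}$ whenever $g_{ik}\ne0$;

(c) for balls, $\dot q_i=-sg_i/\|g_i\|$ whenever $g_i\neq0$.

*Proof.* As in [1], $\dot\Psi=\sum_ig_i^{\mathsf T}u_i\le0$ for each $K$. By Assumption 2, all links stay below a length $r'<r$ that is independent of $K$. The solutions are therefore global and uniformly Lipschitz. The Arzelà–Ascoli theorem gives the subsequence, and (a) passes to the limit. The gradients converge locally uniformly too. Near a time at which the limit has $g_{ik}\ne0$, or $g_i\ne0$, the corresponding actuator is thus saturated for all large $K$. This gives (b) and (c). ∎

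**Lemma 2.** The least time in which any control achieves consensus, with or without preserving the links, is
$$T^*=\min\Big\{t\ge0:\ \bigcap_i\big(q_i(0)+tU_i\big)\ne\emptyset\Big\}.$$

*Proof.* The set $q_i(0)+tU_i$ is the reachable set of agent $i$, so no control is faster. Let $c$ be a common point at time $T^*$. The constant controls $u_i=(c-q_i(0))/T^*$ give $q_{ij}(t)=(1-t/T^*)q_{ij}(0)$, so no link lengthens. ∎

The point $c$ is called an *optimal meeting point*. For boxes,
$$T^*=\max_{i,j,k}\frac{|q_{ik}(0)-q_{jk}(0)|}{s_{ik}+s_{jk}}.$$
For balls, $sT^*$ is the radius of the smallest ball that contains the initial positions.

**Problem 1.** Determine how large the *slowdown* $T/T^*$ of a high-gain motion can be.

**Remark 1.** Lemma 1 transfers the answers to large finite gains. If all high-gain motions have $T\le t$, then every sufficiently large gain meets any prescribed consensus tolerance from time $t$ on. If all have $T>t$, then the disagreement at time $t$ stays bounded away from zero as $K\to\infty$.

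## III. Componentwise Saturation

This section solves Problem 1 for boxes.

**Theorem 1.** Fix a link potential, a dimension $n\ge1$ and numbers $0<\sigma_0<\dots<\sigma_m$. Over all admissible systems whose bounds $s_{ik}$ belong to $\{\sigma_0,\dots,\sigma_m\}$, and all their high-gain motions under (2),
$$\sup\frac{T}{T^*}=2\prod_{l=1}^m\frac{2\sigma_l}{\sigma_{l-1}+\sigma_l}-1. \tag{3}$$
Over all admissible systems whose bounds differ by at most a factor $\kappa\geq1$,
$$\sup\frac{T}{T^*}=2\sqrt\kappa-1. \tag{4}$$

The proof occupies the next three subsections.

### A. Upper Bound

Call a Lipschitz motion a *scaled-gradient motion* if, almost everywhere, $\dot q_i\in U_i$ and $g_{ik}\dot q_{ik}\le0$ for all $i,k$. This covers the high-gain motions of (2). It also covers every feasible control $u_i=-S_i(t)g_i$ with $S_i(t)$ diagonal and nonnegative, which is the dynamic scaling model of [1].

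Fix a coordinate $k$, and write $x_i=q_{ik}$, $s_i=s_{ik}$, $X=\max_ix_i$ and $Y=\min_ix_i$.

**Lemma 3.** Along a scaled-gradient motion, at almost every time with $X>Y$, some agent $i$ has
$$x_i=X,\qquad g_{ik}>0,\qquad \dot X=\dot x_i\le0 .$$
The symmetric statement holds for $Y$. In particular, $X-Y$ does not increase.

*Proof.* The graph is connected, so some agent $i$ with $x_i=X$ has a neighbour strictly below it. No neighbour is above it, so $g_{ik}>0$. The function $X-x_i$ is nonnegative and vanishes at this time, so its derivative is zero if it exists. ∎

Take $T^*$ as the unit of time, put the origin at an optimal meeting point, and use the clock $\tau=1+t$. Initially $|x_i|\le s_i$, and hence
$$|x_i|\le s_i\tau\qquad\text{for all }\tau\ge1. \tag{5}$$
Define
$$\tau_m=1,\qquad \tau_l=\frac{2\sigma_{l+1}}{\sigma_l+\sigma_{l+1}}\,\tau_{l+1}\quad(0\le l<m).$$
The right side of (3) equals $2\tau_0-1$.

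Suppose that a high-gain motion has $X>Y$ at $\tau=2\tau_0$. By Lemma 3, $X>Y$ on all of $[1,2\tau_0]$. By Lemma 1(b), almost everywhere on this interval $\dot X=-s_i$ for an agent with $x_i=X$.

Downward induction shows that
$$X(\tau_l)\le\sigma_l\tau_l. \tag{6}$$
For $l=m$, this follows from (5). Suppose that (6) holds for $l+1$ and fails for $l$. Since $X$ decreases, $X(\tau)>\sigma_l\tau$ on $[\tau_{l+1},\tau_l]$. By (5), an agent located at $X$ then has $s_i>\sigma_l$, that is, $s_i\ge\sigma_{l+1}$. Therefore
$$X(\tau_l)\le\sigma_{l+1}\tau_{l+1}-\sigma_{l+1}(\tau_l-\tau_{l+1})=\sigma_l\tau_l,$$
a contradiction.

From (6) with $l=0$ and $\dot X\le-\sigma_0$, it follows that $X(2\tau_0)\le0$. Symmetrically, $Y(2\tau_0)\ge0$. This contradicts $X>Y$. The argument applies to every coordinate, so $T\le2\tau_0-1$.

### B. A Family of Slow Networks

For $m=0$, the upper bound and $T\ge T^*$ prove (3). Let $m\ge1$, and choose
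$$0<\eta<\min_l(\sigma_{l+1}-\sigma_l),\qquad H=2^{m+1},\qquad\text{an integer }B>4\sigma_mH/\eta .$$
Take two complete $B$-ary trees of depth $m$, called positive and negative, and link their roots. An agent at depth $l$ has the bound $\sigma_l$ in every coordinate. It starts on the first coordinate axis, at $h\sigma_l$ in the positive tree and at $-h\sigma_l$ in the negative tree. All agents can reach the origin in time $h$, and the roots cannot meet sooner. Thus $T^*=h$.

Until time $(H-1)h$, every coordinate of every agent is at most $h\sigma_mH$ in absolute value, whatever the control. Choose $h$ so small that the MAS is admissible and that, during this period, all links are shorter than $r$ and their weights differ by at most a factor $2$. This is possible because $\psi(0)=0$ and $\psi'$ is continuous and positive.

Now divide times and lengths by $h$, which leaves speeds unchanged, and let $x_i$ be the first coordinate.

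**Lemma 4.** Let $t\le H-1$, and let agent $i$ have depth $l<m$ in the positive tree. If all its children $j$ satisfy $x_j\ge x_i+\eta$, then $g_{i1}<0$. The symmetric statement holds in the negative tree.

*Proof.* Let $w$ be the smallest weight. The children contribute at least $wB\eta$ to $-g_{i1}/h$. The one remaining neighbour contributes at least $-2w\cdot2\sigma_mH$. The sum is positive by the choice of $B$. ∎

### C. Sharpness

With $\tau=1+t$ again, define
$$\tau'_m=1,\qquad\tau'_l=\frac{2\sigma_{l+1}\tau'_{l+1}-\eta}{\sigma_l+\sigma_{l+1}} .$$
The choice of $\eta$ gives $\tau'_{l+1}<\tau'_l\le2^m$. Along every high-gain motion, each agent at depth $l$ in the positive tree satisfies
$$x_i(\tau)\ge\sigma_l\min\{\tau,\ 2\tau'_l-\tau\}\qquad(\tau\ge1). \tag{7}$$

For $l=m$, this follows from the speed bound. Assume (7) at depth $l+1$, and let $1\le\tau\le\tau'_l$. An agent $i$ at depth $l$ has $x_i\le\sigma_l\tau$. Each of its children $j$ therefore satisfies
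$$x_j-x_i\ge\min\big\{(\sigma_{l+1}-\sigma_l)\tau,\ \ 2\sigma_{l+1}\tau'_{l+1}-(\sigma_l+\sigma_{l+1})\tau\big\}\ge\eta .$$
By Lemmas 4 and 1(b), $x_i=\sigma_l\tau$ on $[1,\tau'_l]$. The speed bound gives (7) at later times, which completes the induction.

By (7) and its mirror image, the two roots lie on opposite sides of the origin while $\tau<2\tau'_0$. Hence $T/T^*\ge2\tau'_0-1$. Letting $\eta\to0$ proves (3).

Finally, the arithmetic–geometric mean inequality gives
$$\frac{2\sigma_l}{\sigma_{l-1}+\sigma_l}\le\sqrt{\frac{\sigma_l}{\sigma_{l-1}}},$$
so the product in (3) is at most $\sqrt\kappa$. For $\sigma_l=\kappa^{l/m}$ with $\kappa>1$, the product equals $\sqrt\kappa\,/\cosh^m\!\big(\frac{\ln\kappa}{2m}\big)$, which tends to $\sqrt\kappa$ as $m\to\infty$. This proves (4). ∎

**Remark 2.** With equal bounds, every high-gain motion is time-optimal. With two different bounds, the slowdown is below $3$, however unequal they are. A large slowdown needs many intermediate bounds. Each class of agents then draws the next slower class away from the optimal meeting point, and the return trips accumulate. The networks that approach (3) are large, and the theorem does not identify the worst case for a fixed $N$.

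## IV. Tethered Gradient Control

This section removes most of the slowdown by limiting how far an agent can be drawn away.

### A. Control Design

Fix $\gamma\in(0,1]$, and let $d_{ik}=q_{ik}-q_{ik}(0)$. The *tethered control* $u_{ik}$ is the projection of $-Kg_{ik}$ onto $[-s^-_{ik},s^+_{ik}]$, where
$$s^\pm_{ik}=\min\Big\{s_{ik},\ \gamma s_{ik}+K\max\{0,\ \gamma s_{ik}t\mp d_{ik}\}\Big\}. \tag{8}$$
Beyond the data in (2), an agent uses only its own bounds, its own displacement and the elapsed time. For $\gamma=1$, the control coincides with (2).

**Theorem 2.** Let the bounds of an admissible MAS differ by at most a factor $\kappa$. For every link potential and every gain, the tethered control respects the bounds and preserves all links. Its high-gain motions satisfy
$$\frac T{T^*}\le\frac{2\kappa^\gamma}{\gamma}.$$
In particular, $\gamma=1/(1+\ln\kappa)$ gives $T/T^*\le2e(1+\ln\kappa)$.

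*Proof.* The closed loop is locally Lipschitz, and $\gamma s_{ik}\le s^\pm_{ik}\le s_{ik}$. Thus $g_{ik}u_{ik}\le0$. Link preservation and the existence of high-gain motions follow as in Lemma 1, and these motions are scaled-gradient motions.

If $d_{ik}\ge\gamma s_{ik}t$, then (8) gives $\dot d_{ik}\le\gamma s_{ik}$, and symmetrically on the other side. Hence
$$|d_{ik}|\le\gamma s_{ik}t \tag{9}$$
for every gain, and also in the limit. The argument for Lemma 1(b) shows that, in the limit,
$$g_{ik}>0\ \text{ and }\ d_{ik}>-\gamma s_{ik}t\quad\Longrightarrow\quad\dot q_{ik}=-s_{ik}. \tag{10}$$

Choose units in which $T^*$ and the smallest bound equal $1$. Put the origin at an optimal meeting point, and use the notation of Lemma 3 for one coordinate. Then $|x_i(0)|\le s_i\le\kappa$. Let
$$t_1=(2\kappa^\gamma-1)/\gamma\ \ge\ 1/\gamma .$$

Suppose that $X>Y$ at time $t_1+1$. By symmetry, assume that $X(t_1+1)>0$. Lemma 3 gives $X>Y$ and $0<X\le\kappa$ at all earlier times.

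For $1/\gamma\le t\le t_1+1$, the agent $i$ provided by Lemma 3 has
$$d_{ik}=X-x_i(0)>-s_i\ge-\gamma s_it .$$
So (10) gives $\dot X=-s_i$. By (9), $X\le s_i(1+\gamma t)$. Almost everywhere on this interval, therefore,
$$\dot X\le-\max\Big\{1,\ \frac X{1+\gamma t}\Big\}.$$
The second term shows that $X(1+\gamma t)^{1/\gamma}$ does not increase. Hence
$$X(t_1)\le\kappa\Big(\frac2{1+\gamma t_1}\Big)^{1/\gamma}=1 .$$
The first term then gives $X(t_1+1)\le0$, a contradiction. Thus $T\le t_1+1\le2\kappa^\gamma/\gamma$. ∎

### B. A Limit on Every Dynamic Scaling

**Theorem 3.** Fix a link potential, a dimension and $\kappa>1$. For every $C<1+\ln\kappa$, there is an admissible MAS, with bounds differing by at most a factor $\kappa$, on which every scaled-gradient motion has $T\ge CT^*$.

*Proof.* Use the network and units of Section III-B. Define
$$t_m=0,\qquad t_l=t_{l+1}+1-\frac{\sigma_l+\eta}{\sigma_{l+1}},$$
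so that $t_{l+1}<t_l\le m\le H-1$. Each agent at depth $l$ in the positive tree satisfies
$$x_i(t)\ge\sigma_l\big(1-\max\{0,\ t-t_l\}\big). \tag{11}$$

For $l=m$, this is the speed bound. If (11) holds at depth $l+1$, the children of an agent $i$ at depth $l$ remain at or above $\sigma_l+\eta$ until time $t_l$. During this period, Lemma 4 gives $g_{i1}<0$ whenever $x_i\le\sigma_l$. Thus $\dot x_i\ge0$ at almost all such times, and $x_i$ cannot fall below $\sigma_l$. After $t_l$, the speed bound gives (11).

The negative tree is symmetric, so the roots cannot meet before $t_0+1$. For $\sigma_l=\kappa^{l/m}$, this time tends to $1+m(1-\kappa^{-1/m})$ as $\eta\to0$. That quantity tends to $1+\ln\kappa$ as $m\to\infty$. ∎

**Remark 3.** The scalings in Theorem 3 may be computed with full knowledge of the network. A control with a better guarantee must sometimes move an agent against a component of its negative gradient.

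## V. Saturation of the Euclidean Speed

This section shows that the optimality of equal bounds depends on their box shape. Every $U_i$ is now the ball of radius $s$. An outermost agent can then spend almost all of its speed on circling.

**Assumption 3.** The function $\xi\psi''(\xi)/\psi'(\xi)$ is nondecreasing.

This function vanishes at zero, so $\psi$ is convex. The assumption holds for the barriers (1), for $\psi(\xi)=\xi$, and for $\psi(\xi)=e^{b\xi}-1$ with $b>0$. Given $R>0$, define
$$b=\sup\Big\{\frac{\psi''(\xi)}{\psi'(\xi)}:\ 0\le\xi\le4R^2,\ \xi<r^2\Big\}\in[0,\infty],\qquad\Gamma=\ln N+bR^2 .$$

**Theorem 4.** Let Assumption 3 hold.

(i) If an admissible MAS starts in a ball of radius $R$, then every high-gain motion of (2) satisfies
$$T\le\frac Rs\min\big\{6\ln N,\ 4\sqrt\Gamma\big\}.$$

(ii) Let $n\ge2$, $N\ge7$ and $b<\infty$. Suppose that $\ell=R/(4\sqrt\Gamma)$ satisfies $2\ell<r$ and $N\psi(\ell^2)<\Psi_{\max}$. Then there is an admissible tree of $N$ agents, starting in a ball of radius $R$ with links no longer than $\ell$, whose high-gain motions all satisfy
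$$T\ge\frac Rs\cdot\frac{\ln N}{2300\sqrt\Gamma}.$$

The proof takes $s=1$ and centres the ball at the origin. Write $w_0=2\psi'(0)$ and $G=\sum_i\|g_i\|$, and let $\Delta$ be the diameter of the set of agent positions.

### A. Decay of the Potential

Until consensus, the agents stay in the ball. Indeed, among the agents located at a point farthest from the origin, some agent $i$ has a neighbour elsewhere. For this agent, $q_i^{\mathsf T}g_i>0$. Lemma 1(c) and the argument of Lemma 3 then show that $\max_i\|q_i\|$ decreases.

Two inequalities will be used repeatedly:
$$RG\ge\sum_iq_i^{\mathsf T}g_i=\sum_{\mathcal E}w_{ij}\|q_{ij}\|^2,\qquad\Delta^2\le N\sum_{\mathcal E}\|q_{ij}\|^2. \tag{12}$$
The second is the Cauchy–Schwarz inequality along a path.

Define $\bar\xi(t)$ by $\psi(\bar\xi)=\Psi/M$. Regarded as a function of $\psi(\xi)$, the quantity $\xi\psi'(\xi)$ has derivative $1+\xi\psi''/\psi'$. It is therefore convex. Lemma 1(c), (12) and Jensen's inequality give
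$$M\psi'(\bar\xi)\dot{\bar\xi}=\dot\Psi=-G\le-\frac{2M}R\,\bar\xi\,\psi'(\bar\xi).$$
Hence $\bar\xi(t)\le4R^2e^{-2t/R}$. Convexity of $\psi$ gives $\sum_{\mathcal E}\|q_{ij}\|^2\le M\bar\xi$. Since $M\le N^2/2$,
$$\Delta^2\le2N^3R^2e^{-2t/R}.$$
By time $3R\ln N$, the agents therefore lie in a ball of radius $R/2$. Repeating the argument with the radii $R/2,R/4,\dots$ gives $T\le6R\ln N$.

### B. Decay of the Gradient

The second upper bound uses an exponential weight, a device familiar from Gaussian heat-kernel estimates [9].

**Lemma 5.** If $b<\infty$, then until consensus
$$G(t)\le G(0)\exp\Big(bR^2-\frac{3t^2}{2R^2}\Big).$$

*Proof.* Fix $\mu\ge b$, and set
$$\phi_i=e^{\mu\|q_i\|^2},\qquad v_i=-\dot q_i,\qquad W=\sum_i\phi_i\|g_i\|.$$
Almost everywhere,
$$\|v_i\|\le1,\qquad\|g_i\|v_i=g_i,\qquad\tfrac d{dt}\|g_i\|=v_i^{\mathsf T}\dot g_i .$$
The last identity also holds on the set where $g_i=0$, because both sides vanish almost everywhere there. Moreover,
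$$\dot g_i=-\sum_{j\in\mathcal N_i}w_{ij}A_{ij}(v_i-v_j),\qquad A_{ij}=I+2\frac{\psi''}{\psi'}q_{ij}q_{ij}^{\mathsf T},$$
with the derivatives of $\psi$ evaluated at $\|q_{ij}\|^2$.

For each link, define
$$\bar\phi=\frac{\phi_i+\phi_j}2,\qquad\beta=\frac{\phi_i-\phi_j}{\bar\phi},\qquad\bar v=\frac{v_i+v_j}2,\qquad z=\frac{\phi_iv_i-\phi_jv_j}{\bar\phi}.$$
Then $|\beta|\le2$, $\|\bar v\|\le1$ and $v_i-v_j=z-\beta\bar v$. Grouping terms by links gives
$$W=\sum_{\mathcal E}w_{ij}\bar\phi\,q_{ij}^{\mathsf T}z,$$
$$\dot W=-\sum_{\mathcal E}w_{ij}\Big[\bar\phi\,z^{\mathsf T}A_{ij}(z-\beta\bar v)+2\mu\,q_{ij}^{\mathsf T}(\phi_iq_i-\phi_jq_j)\Big].$$

For the first term in the bracket, completing squares gives
$$\|z\|^2-\beta z^{\mathsf T}\bar v\ge\tfrac34\|z\|^2-\beta^2,\qquad(q_{ij}^{\mathsf T}z)^2-\beta(q_{ij}^{\mathsf T}z)(q_{ij}^{\mathsf T}\bar v)\ge-\|q_{ij}\|^2 .$$
Since $0\le\psi''/\psi'\le b$,
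$$z^{\mathsf T}A_{ij}(z-\beta\bar v)\ge\tfrac34\|z\|^2-\beta^2-2b\|q_{ij}\|^2 .$$
The second term equals
$$2\mu\bar\phi\|q_{ij}\|^2+(\phi_i-\phi_j)\ln\frac{\phi_i}{\phi_j}\ \ge\ \bar\phi\big(2\mu\|q_{ij}\|^2+\beta^2\big),$$
because the logarithmic mean does not exceed the arithmetic mean. The terms in $\beta^2$ cancel, leaving
$$\dot W\le-\sum_{\mathcal E}w_{ij}\bar\phi\Big[\tfrac34\|z\|^2+2(\mu-b)\|q_{ij}\|^2\Big]\le-\sqrt{6(\mu-b)}\;W.$$
As $G\le W\le e^{\mu R^2}G$, it follows that
$$G(t)\le G(0)\exp\big(\mu R^2-t\sqrt{6(\mu-b)}\big).$$
For the given $t$, choose $\mu=b+3t^2/(2R^4)$. ∎

The weights lie between $w_0$ and $w_0e^{4bR^2}$, so $G(0)\le2N^2w_0Re^{4bR^2}$. If $\Delta(t)>R/2$, then (12) gives $G(t)>w_0R/(4N)$. Lemma 5 then forces
$$\frac{3t^2}{2R^2}<\ln(8N^3)+5bR^2\le6\Gamma .$$
The radius therefore halves by time $2R\sqrt\Gamma$. Since $\Gamma$ does not increase when $R$ is reduced, repetition gives $T\le4R\sqrt\Gamma$. This proves Theorem 4(i).

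### C. Circling Trees

Let $p\ge1$ be the largest integer with $2^{2p+1}-1\le N$. Then $p\le\ln N\le3.5p$. Take a complete binary tree of depth $2p$. Attach any remaining agents to one leaf, and start them at the position of that leaf.

Identify a coordinate plane with $\mathbb C$, and let $\delta=\ell/R<0.18$. Start each agent of the binary tree at $Re^{\mathrm il\delta}$, where $l$ is its depth. All links have length at most $\ell$, so the MAS is admissible.

Put $\zeta=2e^{\mathrm i\delta}+e^{-\mathrm i\delta}-3$, and define reference positions by
$$y_l=\rho\,e^{\mathrm i(l\delta+\omega)},\qquad\dot\rho+\mathrm i\rho\dot\omega=\frac\zeta{|\zeta|},\qquad\rho(0)=R,\quad\omega(0)=0.$$
Since $\zeta=-3(1-\cos\delta)+\mathrm i\sin\delta$,
$$0\le-\dot\rho\le3\tan(\delta/2)\le2\delta .$$
For $t\le R\sqrt\Gamma$, therefore, $\rho\ge R/2$, and the reference links have a common length between $0.49\ell$ and $\ell$. Let $w\ge w_0$ be their common weight.

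An agent at depth $0<l<2p$ has two children and one parent. In the reference configuration, its gradient is $g_l^*=-w\zeta y_l$. Hence
$$\dot y_l=-g_l^*/\|g_l^*\|,\qquad\|g^*_l\|\ge0.4\,w_0\ell. \tag{13}$$
The reference motion thus obeys the control law at all interior depths. It remains to bound the errors that enter from the root and the leaves.

Let $E_j(t)$ be the largest error $\|q_i-y_l\|$ among agents of the binary tree with $|l-p|\le j$. The speed bound gives $E_p\le2t$. Consider an agent counted in $E_j$, with $j<p$.

Suppose first that $E_{j+1}\le\ell/2$. The three links of the agent then have length at most $2\ell$. Since $b(2\ell)^2\le1/4$, the map $a\mapsto2\psi'(\|a\|^2)a$ has Lipschitz constant at most $\frac32e^{1/4}w_0<2w_0$ on $\|a\|\le2\ell$. Each link vector differs from its reference by at most $2E_{j+1}$. Thus $\|g_i-g_l^*\|\le12w_0E_{j+1}$, and (13) gives
$$\|\dot q_i-\dot y_l\|\le\frac{2\|g_i-g_l^*\|}{\|g_l^*\|}\le LE_{j+1},\qquad L=\frac{60}\ell .$$
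The first inequality also holds if $g_i=0$, because its right side is then $2$. If instead $E_{j+1}>\ell/2$, the final bound holds because both speeds are at most $1$.

Consequently, $E_j(t)\le L\int_0^tE_{j+1}$, and iteration yields
$$E_1(t)\le\frac2L\,\frac{(Lt)^p}{p!}.$$
At the time $t_*=p/(eL)\le R\sqrt\Gamma$, this gives $E_1\le\ell/30$. An agent at depth $p$ and its child are then at least $0.49\ell-\ell/15>0$ apart. Consensus persists once reached, by Lemma 1(a), so
$$T>t_*=\frac{pR}{240e\sqrt\Gamma}\ge\frac{R\ln N}{2300\sqrt\Gamma}.$$
This proves Theorem 4(ii). ∎

**Remark 4.** Let $n\ge2$ and $N\ge7$. For small $R$, the conditions of (ii) hold and $\Gamma\le2\ln N$. Every potential that satisfies Assumption 3 therefore has a worst-case slowdown between $\sqrt{\ln N}/3300$ and $6\ln N$. For the quadratic potential $\psi(\xi)=\xi$, the order is exactly $\sqrt{\ln N}$, because $b=0$. For the barriers (1), the upper bound is independent of $Q$ and of how taut the initial links are, but the exact order is not determined here.

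**Remark 5.** The smaller order is compatible with long initial links. Fix a margin $0<\epsilon\le r/2$, and take
$$\psi(\xi)=e^{b\xi}-1,\qquad b=\frac{2\ln N}{r\epsilon}.$$
Since $e^{br^2}\ge N^2e^{b(r-\epsilon)^2}$, every initial state with links no longer than $r-\epsilon$ satisfies Assumption 2. Here $\Gamma=(1+2R^2/(r\epsilon))\ln N$. For $n\ge2$ and $N\ge7$, the conditions of (ii) hold because $\ell<r/7$, $\psi(\ell^2)<1$ and $\Psi_{\max}\ge N^2-1$. With $R$, $r$ and $\epsilon$ fixed, the worst-case consensus time thus has exact order $(R/s)\sqrt{\ln N}$.

## VI. Example

The single-integrator simulation in [1] has five scalar agents at $1,\ 1.5,\ 2,\ 2.5,\ 3$ m, with bounds $2,\ 3,\ 1,\ 2,\ 3$ m/s. Lemma 2 gives $T^*=0.4$ s, determined by the two outer agents. For the bounds $\{1,2,3\}$, formula (3) equals
$$2\cdot\tfrac43\cdot\tfrac65-1=\tfrac{11}5 .$$
Every high-gain motion therefore reaches consensus within $0.88$ s, for every admissible choice of graph and potential. For comparison, [1] reports about $0.7$ s at its finite gain.

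## VII. Conclusions

This paper has measured the time that high-gain saturated gradient controls lose on single-integrator networks with a fixed graph. Under componentwise saturation, a product formula gives the exact worst case. There is no loss for equal bounds, and the slowdown can approach $2\sqrt\kappa-1$ for bounds that differ by a factor $\kappa$. A growing tether reduces the slowdown to order $1+\ln\kappa$, the best order available to any dynamic scaling. Under a common Euclidean speed bound in dimension at least two, the worst-case slowdown grows with the number of agents, at most logarithmically under Assumption 3. Its exact order for the barriers (1), and the corresponding questions for Euler–Lagrange agents, remain open.
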